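# Internal Representations and Storage Capacity: Exactness of the Zero-Entropy Criterion for Tree Parity and Committee Machines with Gaussian Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rigorously the partition of the weight space of a multilayer network into the volumes of its internal representations, for Gaussian patterns and any fixed number $K\ge2$ of sign hidden units. For every non-constant decoder, and whether or not the receptive fields overlap, each volume is an exponentially small fraction of Gardner's volume at all positive loads below the storage capacity. For the tree parity and committee machines, the entropy of all non-empty volumes tends to zero as the capacity is approached. The zero-entropy criterion of Monasson and Zecchina is therefore exact for both machines at every finite width, however replica symmetry is broken. When a tree network whose decoder depends on all its units learns a rule of the same architecture, the entropy tends at large load to an explicit constant, which is zero only for parity.

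---

The weights with which a multilayer network stores a training set fall into convex pieces, one for each *internal representation* of the patterns on the hidden layer. Gardner's method [1] measures only the union of these pieces, and near the storage capacity it requires replica symmetry breaking (RSB) [2]. Monasson and Zecchina [3], building on a formalism of Monasson and O'Kane [4], proposed to count the pieces instead. They introduced the entropy $\mathcal N_D$ of those which dominate Gardner's volume and the entropy $\mathcal N_R$ of all the non-empty ones, and argued that both should vanish precisely at the capacity. A criterion of the same kind later gave the threshold of random satisfiability [5].

For networks the criterion has remained unproved, and it could fail in two ways. First, $\mathcal N_D$ could vanish too early. In several discrete constraint satisfaction problems the solutions condense on a few clusters strictly before the threshold [6], and ref. [7] regards the zero of $\mathcal N_D$ as a lower bound on the capacity which should not be tight at finite width. Second, the entropies could stay away from zero and then disappear by a jump. The evidence in [3] consists of a replica calculation at large width and a one-step RSB extrapolation for three hidden units. Rigorous work on these machines has provided bounds on the capacity [8,9], while the recent variational formula of [10] concerns a single unit at positive temperature.

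Here we exclude both failures, for Gaussian patterns and a fixed number of hidden units, without any Ansatz on the overlaps. Theorem 1 shows that condensation on internal representations does not occur below capacity, for any non-constant decoder of at least two units. Theorem 2 shows that for the tree parity and committee machines even $\mathcal N_R$ goes continuously to zero at the capacity. Theorem 3 treats the inference of a rule by a tree network and gives the entropy that remains at large load. In particular the committee machine is never reduced to one internal representation, contrary to the prediction of [3].

The networks we consider have $K\ge 2$ hidden units. Unit $\ell$ reads $n$ of the input coordinates, which form a vector $\xi_\ell\in\mathbb R^n$. It has a weight vector $J_\ell$ on the unit sphere and a state $\tau_\ell=\mathrm{sign}(J_\ell\cdot\xi_\ell)$. The output is $f(\tau_1,\dots,\tau_K)$, where the decoder $f$ is a fixed non-constant Boolean function. The network is a *tree* if the receptive fields are disjoint. The parity machine has $f=\prod_\ell\tau_\ell$, and the committee machine has $f=\mathrm{sign}\sum_\ell\tau_\ell$ with $K$ odd.

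There are $N=Kn$ weights. The training set consists of $P=\alpha N$ independent standard Gaussian patterns $\xi^\mu$ (binary ones were used in [3]) and of independent unbiased outputs $\sigma^\mu$. The volume of an internal representation $\mathcal T=\{\tau^\mu_\ell\}$ is
$$
V_{\mathcal T}=\prod_\mu \mathbf 1\{f(\tau^\mu)=\sigma^\mu\}\ \prod_\ell \mathrm{vol}\{J:\ \tau^\mu_\ell\, J\cdot\xi^\mu_\ell>0\ \text{for all }\mu\},\tag{1}
$$
the sphere having volume one. We call the $K$ sets in (1) *cells*. Gardner's volume is $V_G=\sum_{\mathcal T}V_{\mathcal T}$. For $r\ge0$ we put, with sums over the non-empty volumes,
$$
G_r(\mathcal T)=\frac{V_{\mathcal T}^{\,r}}{\sum_{\mathcal T'}V_{\mathcal T'}^{\,r}},\qquad \mathcal N(r)=-\frac1N\sum_{\mathcal T}G_r(\mathcal T)\log G_r(\mathcal T),\tag{2}
$$
and $\mathcal N(r)=0$ if $V_G=0$. Then $\mathcal N_D=\mathcal N(1)$ and $\mathcal N_R=\mathcal N(0)\ge\mathcal N(r)$.

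Let $P_c$ be the largest $P$ such that $\Pr(V_G>0)\ge\frac12$, and let $\alpha_c=P_c/N$. This capacity depends on $n$; we neither need nor prove its convergence. Linear independence gives $P_c\ge n$. The Cover and Mitchison–Durbin counts [8] give $\Pr(V_G>0)\le (eP/n)^{Kn}2^{-P}$ for $P\ge n$. In the storage problem we may therefore assume $P\le An$, where $A=A(K)$ is chosen so that this bound is at most $4^{-n}$ for $P\ge(A-1)n$. Constants may depend on $K$ but never on $n$. "With high probability" (w.h.p.) refers to $n\to\infty$, uniformly over the stated range of $P$.

We begin with the dominant volumes.

**Theorem 1.** *Let $K\ge2$, let $f$ be non-constant and let the receptive fields be arbitrary. For all $\delta,r>0$ there is $c>0$ such that, for $\delta\le\alpha\le\alpha_c-\delta$, w.h.p.*
$$
V_G\ge e^{-N/c}\qquad\text{and}\qquad \max_{\mathcal T}G_r(\mathcal T)\le e^{-cN}.
$$
*In particular $\mathcal N(r)\ge c$. For $\alpha\ge\alpha_c+\delta$, w.h.p. $V_G=0$.*

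Geometrically, any region carrying a fraction $e^{-o(N)}$ of $V_G$ meets exponentially many volumes. This applies to a pure state of finite weight at any level of RSB, as pictured in [3] at the first level. For the parity machine the volumes are the connected components of the solution space [3]. Thus no component ever has finite weight, and RSB cannot be identified with condensation on connected clusters. The hypothesis $K\ge2$ is necessary, since a simple perceptron has only one volume.

The proof rests on three lemmas about a single unit. Below, $X$ is a $P\times n$ standard Gaussian matrix with $P\le An$, $|\cdot|$ is the Euclidean norm, $z$ is a standard Gaussian variable and $L=\sqrt A+3$. We use freely the standard facts on nets, Gaussian concentration, Sudakov's minoration and the Efron–Stein inequality [11].

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is $\eta=\eta(\epsilon)\in(0,1)$ such that w.h.p.:*

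*(a) $\|X\|\le L\sqrt n$;*

*(b) for every unit vector $J$, at most $(1+\epsilon)n$ indices satisfy $|(XJ)_\mu|\le\eta$;*

*(c) $|X^Ty|\ge\eta\sqrt n\,|y|$ for every $y$ with at most $(1-\epsilon)n$ non-zero entries.*

*Proof.* Part (a) is standard. Let $M$ be an $m\times d$ Gaussian matrix with $n\le m\le 2n$ and $m-d\ge\epsilon n$, and let $0<s<1$. Suppose that $\|M\|\le L\sqrt n$ and that $|Mx|\le s\sqrt n$ for some unit vector $x$. Then $|Mx'|\le(L+1)s\sqrt n$ at some point of a fixed $s$-net of size at most $(3/s)^d$. This has probability at most $(3/s)^d(Cs)^m\le C_1^ns^{\epsilon n}$.

Apply this to the submatrices of $X$ with $\lceil(1+\epsilon)n\rceil$ rows, and to the transposes of those with at most $(1-\epsilon)n$ rows. There are at most $2^{An}$ of them, so the union bound succeeds for small $s$. Take $\eta=s/2$. ∎

We call such a matrix *$\epsilon$-regular*, and the indices in (b) the *contacts* of $J$. The terminology, and the idea of comparing the number of contacts with $n$, come from the theory of jamming [12].

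A *cone* is a set of unit vectors $\{J: t_\mu(XJ)_\mu>0\text{ for }\mu\in I\}$, with $t_\mu=\pm1$. Cells are the cones for which $I$ contains all indices. By the minimax theorem, the *stability* of a cone is
$$
\kappa=\max_{|J|\le1}\ \min_{\mu\in I}\ t_\mu(XJ)_\mu=\min_y|X^Ty|,\tag{3}
$$
where $y$ is supported on $I$, $t_\mu y_\mu\ge0$ and $\|y\|_1=1$.

We shall twice truncate a minimizer $y$, as is done in compressed sensing [13]. Let $J$ belong to the cone, and let $Q$ be a set such that $|(XJ)_\mu|\ge\theta$ on $I\setminus Q$. All the terms of $y\cdot XJ\le\kappa$ are non-negative, so $\|y_{Q^c}\|_1\le\kappa/\theta$. Form $U$ by adding to $Q$ the indices of the $\lfloor\epsilon n\rfloor$ largest remaining $|y_\mu|$, or all of them if there are fewer. Entries outside $U$ have modulus at most $\kappa/(\theta\epsilon n)$, whence $|y_{U^c}|\le\kappa/(\theta\sqrt{\epsilon n})$. With (a) this gives
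$$
\|y_U\|_1\ge1-\frac\kappa\theta,\qquad |X^Ty_U|\le\kappa\Big(1+\frac{L}{\theta\sqrt\epsilon}\Big).\tag{4}
$$

**Lemma 2.** *(i) Let $X$ be $\epsilon$-regular. A cone containing a point with at most $(1-2\epsilon)n$ contacts in $I$ has stability at least a constant $\kappa_0(\epsilon)>0$.*

*(ii) Under (a), a cone of stability at least $\kappa_0>0$ has volume at least $e^{-Bn}$, with $B=B(\kappa_0)$.*

*Proof.* (i) Let $Q$ be the set of these contacts and $\theta=\eta$. Then $|U|\le(1-\epsilon)n$, so (c) gives $\|y_U\|_1\le\sqrt n|y_U|\le|X^Ty_U|/\eta$. Together with (4), this bounds $\kappa$ from below.

(ii) Let $\Gamma$ be the centred Gaussian measure of covariance $\mathbb 1/n$, and let $D=\{x:\|Xx\|_\infty<\kappa_0\}$. Šidák's inequality [14] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\Gamma(D)\ge\Pr(|z|<\kappa_0/L)^{An}$. If $J$ attains the maximum in (3), all the directions in $J+D$ belong to the cone. Its volume is thus at least $\Gamma(J+D)$, which is at least $e^{-n/2}\Gamma(D)$ by the symmetry of $D$. ∎

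A probability measure on the sphere will be called *$(\gamma,\rho)$-spread* if it gives mass at most $e^{-\gamma n}$ to every ball of radius $\rho$ centred on the sphere. For $\rho<1$ such a ball has volume at most $\rho^{n-1}$. The uniform measure on a set of volume at least $e^{-Bn}$ is therefore $(1,e^{-2B-2})$-spread. The next lemma, and its use for concentration, adapt an argument of Talagrand [15].

**Lemma 3.** *Given $\gamma,\rho>0$, there are $C,c,\delta>0$ with the following properties. Here $\zeta,\zeta^1,\zeta^2,\dots$ are independent standard Gaussian vectors.*

*(i) If $\nu$ is $(\gamma,\rho)$-spread, then $\Pr\big(\nu\{J:J\cdot\zeta>0\}\le e^{-x}\big)\le Ce^{-cx}$ for $0\le x\le n$.*

*(ii) Let $m\le\delta n$, and let $\nu$ be a law on pairs $(J,b)$, $b\in\{\pm1\}^m$, whose first marginal is $(\gamma,\rho)$-spread. With probability $1-O(1/n)$, uniformly in $\nu$, the pairs satisfying $b_i\,J\cdot\zeta^i>0$ for all $i$ have positive mass.*

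*Proof.* (i) After adjusting $C$ and $c$, it suffices to treat $\log 8\le x\le\gamma n/2$. Draw $M=\lfloor e^x/4\rfloor$ independent points from $\nu$. They are pairwise more than $\rho$ apart except with probability $M^2e^{-\gamma n}\le\frac14$. If the half-space has mass at most $e^{-x}$, they all avoid it except with probability $\frac14$.

On the other hand, for fixed separated points, Sudakov's minoration gives $\mathbb E\max_iJ^i\cdot\zeta\ge c_0\rho\sqrt{\log M}$. By Gaussian concentration this maximum is non-positive with probability at most $M^{-c_0^2\rho^2/2}$. The probability in (i) is at most twice this number.

(ii) Let $W_i$ be the mass satisfying the first $i$ constraints. Put $\Delta_i=\min\{\log(W_{i-1}/W_i),\gamma n\}$ if $W_{i-1}\ge e^{-\gamma n/2}$, and $\Delta_i=0$ otherwise. In the first case the law of $b_iJ$, conditioned on the earlier constraints, is $(\gamma/3,\rho)$-spread for large $n$. By (i), the conditional mean and variance of $\Delta_i$ are bounded by a constant $C_1$. Now $W_m=0$ implies $\sum_i\Delta_i\ge\gamma n/2$. For $\delta=\gamma/(4C_1)$, Chebyshev's inequality for the centred martingale bounds the probability of this event by $O(1/n)$. ∎

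*Proof of Theorem 1.* We first show that deleting a few patterns turns a solution into a volume which is only exponentially small. If $P+\delta n\le P'\le An$, then for some $B=B(\delta)$
$$
\Pr\big(\max_{\mathcal T}V_{\mathcal T}\ge e^{-BN}\text{ with }P\text{ patterns}\big)\ \ge\ \Pr\big(V_G>0\text{ with }P'\text{ patterns}\big)-o(1).\tag{5}
$$
Take $\epsilon=\delta/(4A)$. The $K$ pattern matrices are w.h.p. $\epsilon$-regular. Select a solution for the $P'$ patterns, if there is one, and then keep a uniformly random subset of $P$ patterns. For each unit, the number of contacts kept is hypergeometric. Its mean is at most $(1+\epsilon)(1-4\epsilon)n\le(1-3\epsilon)n$ and its variance is $O(n)$. So Lemma 2 applies w.h.p. to all $K$ cells. The patterns kept form an ordinary training set of size $P$, which proves (5).

Next we examine the effect of one pattern. For $s\in[r,2r]$ let
$$
Y(s)=\frac1s\log\sum_{\mathcal T}V_{\mathcal T}^{\,s},\qquad \tilde Y(s)=\max\{Y(s),-(B+2)N\}.
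$$
There are at most $2^{AN}$ representations, so $Y(s)$ exceeds $\log\max V_{\mathcal T}$ by an amount between $0$ and $AN/r$. Mark by a superscript $-$ the quantities computed without the last example. For a non-empty volume $\mathcal T$ of that smaller system, let $\pi_{\mathcal T}(\tau)$ be the fraction of it on which the last pattern is represented by $\tau$. Then
$$
e^{s(Y(s)-Y^-(s))}=\sum_{\mathcal T}G^-_s(\mathcal T)\sum_{\tau:f(\tau)=\sigma^P}\pi_{\mathcal T}(\tau)^s\ \le\ 2^K.\tag{6}
$$

Suppose that $Y^-(s)\ge-(B+2)N$, and put $B'=K(B+2+(A+1)/r)$. The volumes smaller than $e^{-B'n}$ have total $G_s^-$-weight at most $\frac12$. Every other volume is a product of $K$ cells, each of volume at least $e^{-B'n}$. For it, $\pi_{\mathcal T}(\tau)$ is a product of $K$ factors to which Lemma 3(i) applies. We take a union bound over these factors, which does not require the $\xi_\ell$ to be independent, and then use Markov's inequality. We obtain, for $0\le x\le n$ and with probability at least $1-Ce^{-cx}$ over the last pattern,
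$$
G_s^-\big\{\mathcal T:\ \min_\tau\pi_{\mathcal T}(\tau)\ge e^{-x}\big\}\ge\tfrac14 .\tag{7}
$$

Since $f$ takes both values, (7) makes the sum in (6) at least $e^{-sx}/4$. Moreover $\tilde Y$ never decreases by more than $O(N)$, and it cannot decrease at all if $Y^-<-(B+2)N$. Hence $\mathbb E(\tilde Y-\tilde Y^-)^2=O(1)$, and the Efron–Stein inequality gives
$$
\mathrm{Var}\,\tilde Y(s)=O(N).\tag{8}
$$
Consequently, along any sequence on which the left side of (5) stays away from zero, we have $Y(s)\ge-(B+1)N$ w.h.p. Taking $P'=P_c$, we see that this holds for $\alpha\le\alpha_c-\delta$. The case $r=s=1$ is the bound on $V_G$. Taking $P=P_c+1$, we see that $P'\ge P_c+\delta N$ patterns cannot be stored with non-vanishing probability, for this would contradict the definition of $P_c$.

It remains to bound the weights. By the chain rule, and because conditioning reduces entropy, the entropy of $G_s$ is at least its erasure entropy [16]:
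$$
N\mathcal N(s)\ge\sum_\mu H\big(\tau^\mu\,\big|\,\{\tau^\nu\}_{\nu\ne\mu}\big).\tag{9}
$$
All the terms have the same expectation, so consider $\mu=P$. Fix a constant $x$ with $Ce^{-cx}\le\frac12$. Since $K\ge2$, one value of the output has at least two preimages under $f$. By (5) and (7), with probability bounded away from zero, $\sigma^P$ takes this value and (7) holds.

On that event, the representations $\mathcal T$ in (7) have marginal weight at least $2^{-K}e^{-sx}/4$ under $G_s$. Given any one of them, $\tau^P$ has at least two values of conditional probability at least $2^{-K}e^{-sx}$. Thus each term of (9) has expectation at least a positive constant. As $\alpha\ge\delta$, we get $\mathbb E\mathcal N(s)\ge c_1>0$ for all $s\in[r,2r]$.

When $V_G>0$ we have $dY/ds=-N\mathcal N(s)/s^2$. The difference $Y(r)-Y(2r)$ is then $O(N)$, and the truncation is w.h.p. inactive. Integrating, we find
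$$
\mathbb E[\tilde Y(r)-\tilde Y(2r)]\ge \frac{c_1N}{2r}-o(N).
$$
By (8), $Y(r)-Y(2r)\ge c_1N/(4r)$ w.h.p. Finally $\max V_{\mathcal T}\le e^{Y(2r)}$, so that $\max G_r\le e^{r(Y(2r)-Y(r))}\le e^{-c_1N/4}$. ∎

We now turn to the total number of volumes.

**Theorem 2.** *Consider the tree parity machine with $K\ge2$, or the tree committee machine with odd $K\ge3$. For every $\gamma>0$ there is $\delta>0$ such that, for $\alpha\ge\alpha_c-\delta$, w.h.p. $\mathcal N_R\le\gamma$.*

By Theorems 1 and 2, each entropy $\mathcal N(r)$, $r\ge0$, of these machines is positive between $0$ and $\alpha_c$ and tends to zero at $\alpha_c$. In the notation of [3], $\alpha_D=\alpha_R=\alpha_c$. Some assumption on the decoder is needed in Theorem 2, because a unit ignored by $f$ contributes exponentially many cells at every load.

The idea is that exponentially many cells cannot all be destroyed by a few more patterns. The difficulty is that they need not be far apart: $2^{n-1}$ cells meet at each vertex of the arrangement. The next lemma shows that few of the cells near a given point can have small stability. Such cells are told apart by the dual vectors $y$ in (3), and these lie close to a subspace of small dimension.

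**Lemma 4.** *For every $\gamma>0$ there are $\rho,\kappa_0>0$ such that, w.h.p., every ball of radius $\rho$ centred on the sphere meets at most $e^{\gamma n}$ cells of stability less than $\kappa_0$.*

*Proof.* We choose small constants in the order $\epsilon\le\frac15$, then $\epsilon'\le\epsilon$, then $\rho$ and $\kappa_0$. Let $X$ be both $\epsilon$-regular and $\epsilon'$-regular, with constants $\eta$ and $\eta'$. Put $\lambda=\eta/(8L)$ and $\omega=\lambda\sqrt\epsilon/2$. These two numbers do not depend on $\epsilon'$.

Let $J_0$ be the centre of the ball and $Q_0=\{\mu:|(XJ_0)_\mu|\le\eta'\}$, so that $|Q_0|\le(1+\epsilon')n$. Consider a cell with signs $t$, stability less than $\kappa_0$, and a point $J$ in the ball. For small $\rho$, (a) shows that at most $\epsilon'n$ indices have $|(X(J-J_0))_\mu|\ge\eta'/2$. Add them to $Q_0$ to form $Q$. Outside $Q$ we have $|(XJ)_\mu|\ge\eta'/2$ and $t_\mu=\mathrm{sign}(XJ_0)_\mu$.

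Apply (4) with $\theta=\eta'/2$ and with $\epsilon'$ in place of $\epsilon$. We get a set $U\supset Q$ with $|U\setminus Q_0|\le2\epsilon'n$ and $|U|\le(1+3\epsilon')n\le2n$. For small $\kappa_0$ we have $|y_U|\ge1/(2\sqrt{2n})$. The unit vector $u=y_U/|y_U|$ therefore satisfies
$$
t_\mu u_\mu\ge0,\qquad |X^Tu|\le C'\kappa_0\sqrt n,\tag{10}
$$
where $C'$ depends only on $\epsilon'$ and $A$.

Most entries of $u$ in $U$ are large. Let $\bar u$ retain those of modulus greater than $\lambda/\sqrt n$, so that $|u-\bar u|\le\sqrt2\lambda$. If there were at most $(1-\epsilon)n$ of them, (a), (c) and (10) would give
$$
\eta(1-\sqrt2\lambda)\le C'\kappa_0+\sqrt2L\lambda,
$$
which is false for small $\kappa_0$. Hence at most $(\epsilon+3\epsilon')n\le4\epsilon n$ indices of $U$ have $|u_\mu|\le\lambda/\sqrt n$.

Let $X_U$ consist of the rows in $U$. Let $E\subset\mathbb R^U$ be spanned by the eigenvectors of $X_UX_U^T$ with eigenvalue less than $\eta'^2n$. By (c), $E$ contains no non-zero vector with at most $(1-\epsilon')n$ non-zero entries. Thus $\dim E\le4\epsilon'n+1\le5\epsilon'n$. By (10), $u$ lies within $C'\kappa_0/\eta'$ of $E$, and this is at most $\omega$ for small $\kappa_0$.

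Fix an $\omega$-net of the unit ball of $E$ with at most $(3/\omega)^{5\epsilon'n}$ points. One of them, $v$, satisfies $|u-v|\le2\omega$. At most $\epsilon n$ indices then have $|u_\mu-v_\mu|\ge\lambda/\sqrt n$. It follows that $t_\mu=\mathrm{sign}\,v_\mu$ on $U$ with at most $5\epsilon n$ exceptions, where we set $\mathrm{sign}\,0=1$.

The cell is determined by $U\setminus Q_0$, by $v$ and by the set of exceptions. The number of cells is therefore at most
$$
\Big(\frac{eA}{5\epsilon}\Big)^{10\epsilon n}\Big(\frac3\omega\Big)^{5\epsilon'n}.
$$
Choosing first $\epsilon$ and then $\epsilon'$ makes each factor at most $e^{\gamma n/2}$. ∎

**Lemma 5.** *For every $\gamma>0$ there is $\delta>0$ such that $X$ has w.h.p. the following property. Take any family of at least $e^{\gamma n}$ non-empty cells, and attach to each a target $b\in\{\pm1\}^m$, where $m\le\delta n$. Then, with probability $1-O(1/n)$ over new Gaussian vectors $\zeta^1,\dots,\zeta^m$, some cell of the family contains a point $J$ with $b_i\,J\cdot\zeta^i>0$ for all $i$.*

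*Proof.* Use Lemma 4 with $\gamma/2$. If some cell of the family has stability at least $\kappa_0$, its uniform measure is spread by Lemma 2(ii), and Lemma 3(ii) applies. Otherwise choose a point in each cell. By Lemma 4, a greedy selection retains at least $e^{\gamma n/2}$ of these points, pairwise more than $\rho$ apart. Their uniform measure is $(\gamma/2,\rho/2)$-spread, and Lemma 3(ii) applies again. ∎

*Proof of Theorem 2 for the parity machine.* If $\mathcal N_R>\gamma$, the solutions use more than $e^{\gamma n}$ cells of some unit $\ell$. For each of these cells, fix weights of the other units which complete it to a solution. Draw $m=\lfloor\delta n\rfloor$ new examples, with $\delta$ from Lemma 5. Reveal first their outputs and the inputs of the other units. For each cell, these data prescribe the signs which unit $\ell$ must produce. Its own inputs are still independent, because the network is a tree. By Lemma 5,
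$$
\Pr(V_G>0\text{ with }P+m\text{ patterns})\ge\Pr(\mathcal N_R>\gamma\text{ with }P\text{ patterns})-o(1).
$$
For $P\ge P_c-\delta n/2$ the left side tends to zero by Theorem 1. ∎

In the committee machine one unit cannot impose the output. We must exclude the possibility that a minority of the units keep some freedom while the others are saturated.

The decoder is odd, so we may take all outputs equal to $+1$. For a set $F$ of units, let $\Sigma(P,F,m)$ be the problem of storing $P$ patterns while each unit $\ell\in F$ also satisfies $m$ *extra* constraints $J_\ell\cdot\zeta^i_\ell>0$, with independent standard Gaussian vectors $\zeta_\ell^i$. Call $F$ *free* if there is $\delta>0$ such that, for every $\theta\in(0,\frac12)$, the probability that
$$
\Sigma\big(\lceil P_c-\theta n\rceil,\ F,\ \lfloor\delta n\rfloor\big)
$$
has a solution does not tend to zero.

In a given solution, unit $\ell$ is *needed* on a pattern if exactly $(K-1)/2$ of the other units vote $+1$. The *cone of unit $\ell$* is the set of weight vectors which vote $+1$ wherever it is needed. For $\ell\notin F$, replacing $J_\ell$ by any point of this cone gives another solution.

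**Lemma 6.** *Suppose that $\ell\notin F$ and that $F\cup\{\ell\}$ is not free. Given $\delta,\gamma,\kappa_0>0$, there is $\theta\in(0,\frac12)$ such that, for $P_c-\theta n\le P\le An$, the problem $\Sigma(P,F,\lfloor\delta n\rfloor)$ has w.h.p. two properties:*

*(i) its solutions use at most $e^{\gamma n}$ cells of unit $\ell$;*

*(ii) in each solution, the cone of unit $\ell$ has stability less than $\kappa_0$.*

*Proof.* Choose $\delta'\le\delta$ small, depending on $\gamma$ and $\kappa_0$, and impose $\lfloor\delta'n\rfloor$ extra constraints on unit $\ell$. Up to an event of probability $o(1)$, a solution survives whenever (i) or (ii) fails. For (i) this follows from Lemma 5, and for (ii) from Lemmas 2(ii) and 3(ii). A survivor solves $\Sigma(P,F\cup\{\ell\},\lfloor\delta'n\rfloor)$. Since $F\cup\{\ell\}$ is not free, there is a $\theta$ for which this problem is w.h.p. unsolvable at $P=\lceil P_c-\theta n\rceil$, and hence at all larger $P$. ∎

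*Proof of Theorem 2 for the committee machine.* It suffices to show that no non-empty set is free. Indeed, Lemma 6(i) with $F=\emptyset$ then applies to every unit and bounds the number of volumes by $e^{\gamma N}$.

Suppose that $F\ne\emptyset$ is a maximal free set. Write its constant as $2\delta$, where we may assume $\delta\le\frac12$, and put $m=\lfloor\delta n\rfloor$. If $F$ were a majority, its extra vectors could be completed by independent inputs for the other units into $2m$ additional stored patterns. For $\theta<\delta$ this contradicts the last statement of Theorem 1. So, with $R$ the complement of $F$,
$$
j=\frac{K+1}2-|F|\ge1,\qquad |R|=2j+|F|-1\ge2j.\tag{11}
$$

Below we define $\gamma$ and $\kappa_0$ in terms of $\delta$ and $K$ only. We take $\theta$ so that Lemma 6 holds with these constants for every $\ell\in R$, and set $P=\lceil P_c-\theta n\rceil$. We shall prove that $\Sigma=\Sigma(P,F,2m)$ is w.h.p. unsolvable, which contradicts the freeness of $F$.

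For each unit of $F$, call the first $m$ extra vectors *retained* and the other $m$ *spare*. Given a set $D$ of at most $m$ patterns, form a problem $\Sigma_D$ as follows. For each $\ell\in F$, replace the inputs $\xi^\mu_\ell$, $\mu\in D$, by the first $|D|$ spare vectors, and keep only the retained vectors as extra constraints. Then:

- $\Sigma_D$ has the law of $\Sigma(P,F,m)$, so Lemma 6 applies to it;
- $\Sigma_D$ does not involve the inputs which were replaced;
- every solution of $\Sigma$ solves $\Sigma_D$, since all the replaced votes become $+1$.

Let $t=\{\tau^\mu_\ell\}_{\ell\in R}$ denote the votes of $R$, and let $I(t)$ be the set of patterns on which exactly $j$ of them are $+1$. In a solution, every unit of $F$ must vote $+1$ throughout $I(t)$. We distinguish two cases according to the size of this set.

*Solutions with $|I(t)|<(2-\delta/2)n$.* Select such a solution of $\Sigma$, if there is one. By (11), some unit $\ell\in R$ votes $+1$ on a subset $I_\ell$ of $I(t)$ of size
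$$
|I_\ell|\le j|I(t)|/|R|<(1-\delta/4)n.
$$
Put $\epsilon=\delta^2/(32A)$, and let $Q$ be the set of contacts of $J_\ell$. All the pattern matrices are w.h.p. $\epsilon$-regular, and then $|Q|\le(1+\epsilon)n$.

Now draw $D$ uniformly among the sets of $m$ patterns, independently of everything else. In $\Sigma_D$ all of $F$ votes $+1$ on $D$, so unit $\ell$ is needed on $\mu\in D$ only if $\mu\in I_\ell$. The contacts on which it is needed therefore lie in $Q\cap(D^c\cup I_\ell)$. The size of this set has variance $O(n)$. As $m/P\ge\delta/(2A)$, its mean is at most
$$
\Big(1-\frac mP\Big)(1+\epsilon)n+\frac mP\Big(1-\frac\delta4\Big)n\le(1-3\epsilon)n .
$$
By Lemma 2(i), the cone of unit $\ell$ in $\Sigma_D$ has w.h.p. stability at least $\kappa_0=\kappa_0(\epsilon)$. Lemma 6(ii) now shows that solutions of this kind exist with probability $o(1)$.

*Solutions with $|I(t)|\ge(2-\delta/2)n$.* Fix $\ell_0\in F$. For each sign array $t$ in this range, let $\mathcal E_t$ be the event that the vectors $\xi^\mu_{\ell_0}$, $\mu\in I(t)$, and the retained vectors of $\ell_0$ lie in a common open half-space. A solution with votes $t$ implies $\mathcal E_t$.

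By Wendel's formula [17], $M$ independent Gaussian vectors of $\mathbb R^n$ lie in a common half-space with probability $\Pr(\mathrm{Bin}(M-1,\frac12)\le n-1)$. Here $M\ge(2+\delta/2)n-1$, so $\Pr(\mathcal E_t)\le e^{-2cn}$ with $c=c(\delta)>0$. Let $\Pr'$ denote probability conditional on everything except the pattern inputs of the units of $F$. The number $\Pr'(\mathcal E_t)$ depends on $t$ only through $|I(t)|$ and is non-increasing in it. By Markov's inequality, w.h.p. $\Pr'(\mathcal E_t)\le e^{-cn}$ for all $t$ in the range.

There are too many arrays for a direct union bound. Partition the patterns into $k=\lceil2A/\delta\rceil$ blocks $D_1,\dots,D_k$ of size at most $m$, and put $\gamma=c/(2kK)$. Let $\mathcal L_i$ be the list of arrays $t$ occurring in solutions of $\Sigma_{D_i}$. Replace it by the empty list if it has more than $e^{K\gamma n}$ members. By Lemma 6(i), w.h.p. no list is replaced, and then the array of any solution of $\Sigma$ belongs to all $k$ lists.

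Finner's inequality [18] states that if events depend on independent variables, and each variable affects at most $k$ of the events, then the probability of their intersection is at most the product of the $k$-th roots of their probabilities. The inputs of $F$ in block $D_i$ do not affect $\mathcal L_i$. They thus affect at most $k$ of the $k+1$ events $\mathcal E_t$, $\{t\in\mathcal L_1\},\dots,\{t\in\mathcal L_k\}$. Using also the inequality between geometric and arithmetic means, we find
$$
\sum_t{\Pr}'\Big(\mathcal E_t,\ t\in\bigcap_i\mathcal L_i\Big)\le e^{-cn/k}\sum_t\frac1k\sum_i{\Pr}'(t\in\mathcal L_i)\le e^{-cn/k+K\gamma n}=e^{-cn/(2k)}.
$$
Solutions of the second kind therefore also exist with probability $o(1)$. Hence $\Sigma$ is w.h.p. unsolvable, which is the required contradiction. ∎

We finally consider the inference of a rule. The network is a tree, and the outputs $\sigma^\mu$ are produced by a teacher with the same decoder and independent uniform weight vectors $J_\ell$. Then $V_{\mathcal T}/V_G$ is the posterior probability that the teacher uses $\mathcal T$. The entropy of the dominant volumes becomes a conditional entropy,
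$$
\mathcal M_D=\mathbb E\,\mathcal N(1)=\frac1N H(\mathcal T\mid\sigma,\xi).
$$
Call unit $\ell$ *pivotal* if changing its state changes $f$. Let $p_\ell$ be its influence, that is, the probability that it is pivotal when the other states are uniform.

We need one known result. Let $S_n(P)$ be the entropy of the outputs of a simple perceptron with uniform weights, given its $P$ Gaussian inputs. The replica formula for this quantity was proved by Barbier *et al.* [19]. When $P/n\to a$, the ratio $S_n(P)/n$ tends to
$$
\phi(a)=\inf_{0\le q<1}\Big\{-\frac{q+\log(1-q)}2+a\,\mathbb E\,h\Big(\Phi\big(z\sqrt{q/(1-q)}\big)\Big)\Big\},\tag{12}
$$
where $h$ is the binary entropy and $\Phi$ the Gaussian distribution function. The expectation is positive and continuous on $[0,1)$, and is asymptotic to $e_0\sqrt{1-q}$ as $q\to1$, with $e_0>0$. Minimizing over $\sqrt{1-q}$ gives $\phi(a)=\log(e_0a)+\frac12+o(1)$ at large $a$.

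**Theorem 3.** *Consider a tree network with $K\ge2$ whose decoder depends on all its arguments. For every $\alpha>0$, $\liminf_n\mathcal M_D$ is positive and is at least $\frac1K\sum_\ell[\phi(\alpha K)-\phi(p_\ell\alpha K)]$. Moreover*
$$
\lim_{\alpha\to\infty}\ \limsup_{n\to\infty}\ \Big|\mathcal M_D-\frac1K\sum_\ell\log\frac1{p_\ell}\Big|=0.\tag{13}
$$

The limiting entropy in (13) is zero only if every unit is always pivotal, that is, for parity and its negative. For the committee machine $p_\ell=2^{1-K}\binom{K-1}{(K-1)/2}$, so the limit is $\log2$ at $K=3$. At large $K$ the lower bound is $\frac12\log(\pi K/2)+o(1)$, uniformly in $\alpha\ge1$. Ref. [3] obtained $\mathcal M_D\simeq\log K-\log\alpha$ and inferred that one representation is left at $\alpha\sim K$. The theorem shows that about $(\pi K/2)^{N/2}$ of them, at least, remain at every such load.

*Proof.* Put $a=\alpha K$. As in (9), $N\mathcal M_D\ge P\,H(\tau^P\mid\mathcal T^-,\sigma^P,\xi)$, where $\mathcal T^-$ is the teacher's representation of the other patterns. The cells smaller than $e^{-(a+1)n}$ have total volume at most $2^Pe^{-(a+1)n}=o(1)$, so w.h.p. no unit of the teacher lies in one. By Lemma 3(i), with probability at least $\frac12$ the conditional law $\pi_{\mathcal T^-}$ of $\tau^P$ gives every state a mass bounded below by a constant. Since $f$ is not injective, the entropy of $\tau^P$ given $f(\tau^P)$ is then bounded away from zero. This proves positivity.

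The chain rule over units gives
$$
N\mathcal M_D\ge\sum_\ell H\big(\tau_\ell\mid\{\tau_{\ell'}\}_{\ell'\ne\ell},\sigma,\xi\big).
$$
Once the other states are known, the outputs reveal $\tau^\mu_\ell$ exactly on the set $\Pi_\ell$ of patterns where $\ell$ is pivotal. This set is independent of the inputs and weights of unit $\ell$, and its size is $\mathrm{Bin}(P,p_\ell)$. The $\ell$-th term is thus $S_n(P)-\mathbb ES_n(|\Pi_\ell|)$. The increments of $S_n$ lie in $[0,\log2]$, so (12) gives the stated lower bound, and with it one half of (13).

For the other half, use the first $P_0=\lfloor n\sqrt a\rfloor$ examples to choose weights $\hat J$ which reproduce their outputs. The network realizes at most $(2eP_0/n)^{Kn}$ dichotomies of any $2P_0$ inputs. By the bound of [20] for consistent hypotheses, the generalization error of $\hat J$ exceeds $\varepsilon=a^{-1/3}$ with probability at most $2(2eP_0/n)^{Kn}2^{-\varepsilon P_0/2}$. For large fixed $a$ this tends to zero.

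Let $\pi d_\ell$ be the angle between $\hat J_\ell$ and $J_\ell$. On a new pattern, the student's states are those of the teacher flipped independently with probabilities $d_\ell$. Restricting to the event that $\ell$ is pivotal for the student, we see that the error is at least $p_\ell\min(d_\ell,1-d_\ell)$. Hence w.h.p. $|\chi_\ell\hat J_\ell-J_\ell|\le\pi\varepsilon/p_\ell$ for all $\ell$, where $\chi_\ell=\mathrm{sign}(\hat J_\ell\cdot J_\ell)$. We reveal these signs, at an entropy cost of at most $K\log2$, and absorb them into $\hat J$.

Let $\hat\Pi_\ell$ consist of the patterns $\mu>P_0$ on which $\ell$ is pivotal for $\hat J$ and $|\hat J_{\ell'}\cdot\xi^\mu_{\ell'}|\ge a^{-1/6}$ for all $\ell'\ne\ell$. Condition on the teacher, on the first $P_0$ examples and on all inputs of unit $\ell$. Each later pattern then belongs to $\hat\Pi_\ell$ independently, with probability
$$
\hat p_\ell=p_\ell\Pr(|z|\ge a^{-1/6})^{K-1}.
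$$
This number does not depend on the conditioning, so $\hat\Pi_\ell$ is independent of the inputs and weights of unit $\ell$.

On $\hat\Pi_\ell$ we guess $\tau^\mu_\ell$ from $\sigma^\mu$ and the student's other states. A wrong guess requires $|(\hat J_{\ell'}-J_{\ell'})\cdot\xi^\mu_{\ell'}|\ge a^{-1/6}$ for some $\ell'\ne\ell$. For each pattern this has probability at most $\beta+o(1)$, where $\beta=2Ke^{-ca^{1/3}}$. Revealing the positions of the wrong guesses costs at most $P\,h(\beta+o(1))$. After that, the remaining entropy of $\tau_\ell$ is at most $S_n(P)-\mathbb ES_n(|\hat\Pi_\ell|)$. Summing over the units gives
$$
\limsup_n\mathcal M_D\le a\,h(\beta)+\frac1K\sum_\ell\Big[\phi(a)-\phi\big((a-\sqrt a)\,\hat p_\ell\big)\Big].
$$
As $a\to\infty$ the right side tends to $\frac1K\sum_\ell\log(1/p_\ell)$. ∎

Theorems 1 and 2 concern the true entropies. They justify locating the capacity of the two tree machines at the zero of $\mathcal N_D$ or $\mathcal N_R$, but they do not justify evaluating these entropies within the replica symmetric Ansatz, nor the values of $\alpha_c$ obtained in that way. The constants in the proofs are too weak to give the exponents with which the entropies vanish. These exponents, the case of binary patterns, and the extension of Theorem 2 to overlapping receptive fields are not settled here.

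---

[1] E. Gardner, J. Phys. A **21**, 257 (1988).

[2] E. Barkai, D. Hansel and I. Kanter, Phys. Rev. Lett. **65**, 2312 (1990); E. Barkai, D. Hansel and H. Sompolinsky, Phys. Rev. A **45**, 4146 (1992).

[3] R. Monasson and R. Zecchina, Phys. Rev. Lett. **75**, 2432 (1995), arXiv:cond-mat/9501082; see also arXiv:cond-mat/9601122.

[4] R. Monasson and D. O'Kane, Europhys. Lett. **27**, 85 (1994).

[5] M. Mézard, G. Parisi and R. Zecchina, Science **297**, 812 (2002); for a proof at large clause size, J. Ding, A. Sly and N. Sun, Ann. Math. **196**, 1 (2022).

[6] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, Proc. Natl. Acad. Sci. USA **104**, 10318 (2007); D. Nam, A. Sly and Y. Sohn, arXiv:2011.14270.

[7] R. Urbanczik, *Statistical Physics of Feedforward Neural Networks*, arXiv:cond-mat/0201530, Sec. 4.6.

[8] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965); G. J. Mitchison and R. M. Durbin, Biol. Cybern. **60**, 345 (1989).

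[9] M. Stojnic, arXiv:2312.08244 and arXiv:2312.08257.

[10] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026), github.com/openai/math.

[11] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018); S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[12] S. Franz, S. Hwang and P. Urbani, Phys. Rev. Lett. **123**, 160602 (2019).

[13] E. Candès, J. Romberg and T. Tao, Commun. Pure Appl. Math. **59**, 1207 (2006).

[14] Z. Šidák, J. Am. Stat. Assoc. **62**, 626 (1967).

[15] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II (Springer, 2011); for its use in proving sharp thresholds, S. Nakajima and N. Sun, *Sharp threshold sequence and universality for Ising perceptron models*, Proc. SODA (2023).

[16] S. Verdú and T. Weissman, IEEE Trans. Inf. Theory **54**, 5030 (2008).

[17] J. G. Wendel, Math. Scand. **11**, 109 (1962).

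[18] H. Finner, Ann. Probab. **20**, 1893 (1992).

[19] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019); for the replica calculation, M. Opper and D. Haussler, Phys. Rev. Lett. **66**, 2677 (1991).

[20] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, J. ACM **36**, 929 (1989).
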